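# Aligned Pairs and a Short Proof of the Worst-Case Sanov Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

In 2004, Pandit and Meyn computed the least favorable Sanov rate-function over a moment class $\mathbb P=\{\pi:\langle\pi,f\rangle=c\}$ on a compact metric space:

$$
L(\mu):=\inf_{\pi\in\mathbb P}D(\mu\,\|\,\pi)=\sup_{\lambda^Tf\ge0}\{\langle\mu,\log\lambda^Tf\rangle+1-\lambda^Tc\}.
$$

They also showed that both extrema are attained, and that $L$ is bounded, convex and weak\*-continuous. We give a short proof of their entire theorem. It uses no separation, minimax or Lagrange duality theorem, and no discretization.

All of the conclusions follow from one factorization: every probability distribution has the form $\mu=(\lambda^Tf)\pi$, with $\pi\in\mathbb P$ and $\lambda^Tf\ge0$. To obtain it, we multiply a minimizer by $1+th$ and differentiate at $t=0$. Linear algebra then supplies $\lambda$.

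## 1 Introduction & Background

Let $X$ be a compact metric space, and let $\mathcal M_1$ be the set of Borel probability distributions on $X$, with the weak\*-topology. We write $\langle\pi,g\rangle=\int g\,d\pi$, and $g\pi$ for the measure with density $g$ relative to $\pi$.

Suppose that we know only finitely many moments of the marginal distribution of an i.i.d. sequence on $X$. Given $f_1,\dots,f_n\in C(X)$ and constants $c_1,\dots,c_n$, put $f=(1,f_1,\dots,f_n)^T$ and $c=(1,c_1,\dots,c_n)^T$, with coordinates indexed from $0$. The possible marginals form the moment class

$$
\mathbb P:=\{\pi\in\mathcal M_1:\langle\pi,f\rangle=c\}.
$$

By Sanov's theorem [1], the empirical distributions satisfy a large deviations principle whose rate-function is the divergence from the marginal $\pi$,

$$
D(\mu\,\|\,\pi):=\begin{cases}\langle\pi,w\log w\rangle&\text{if }\mu=w\pi,\\ \infty&\text{if $\mu$ has no density relative to $\pi$.}\end{cases}
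$$

Throughout, $\log0=-\infty$ and $0\log0=0$. Since $\pi$ is unknown, the quantity of interest is the worst-case rate-function

$$
L(\mu):=\inf_{\pi\in\mathbb P}D(\mu\,\|\,\pi). \tag{1}
$$

Pandit and Meyn [2] reduced (1) to a finite-dimensional maximization and established the regularity of $L$. Our purpose is to simplify the proof of their theorem, so we first describe the existing arguments.

### 1.1 Earlier proofs

We know of four approaches to the duality formula for (1) and its close relatives. Several of the cited papers go further than we do in other directions.

(i) *Lagrange duality for measures.* The proof in [2] invokes a duality theorem in normed spaces and evaluates the dual function case by case. A minimizer is then constructed by approximating $\mu$ with finitely supported distributions.

(ii) *Discretization.* Honda and Takemura [3] treat a mean constraint on an interval. Shekhar and Agrawal [4] extend their method to continuous constraints on a cube. They apply finite-dimensional strong duality on a grid, and then justify the passage to the limit in both the primal and the dual problem.

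(iii) *Duality for e-variables.* Very general duality theorems are proved by Larsson, Ramdas and Ruf [5] using a Komlós-type lemma, and by Ram, Larsson, Ruf and Ramdas [6] using Sion's minimax theorem. To reach a finite-dimensional formula one also needs a description of the e-variables of $\mathbb P$. This is derived in [7] from the bipolar theorem.

(iv) *Solving the dual problem first.* One maximizes over $\lambda$, and then adds a singular measure to $\mu/\lambda^Tf$ to obtain an element of $\mathbb P$. Karlsson, Lindquist and Ringh [8, Theorems 4.4, 5.1 and 5.2] do this for $X\subset\mathbb R^d$, when $\mu$ has a Lebesgue density in the span of the constraint functions. See also [9] for singular components in Burg entropy problems, and [10] for a single mean constraint.

The fourth approach is the shortest earlier route known to us, so we use it for comparison. Its difficulty is that the optimal $\lambda^Tf$ may have zeros, in which case the gradient of the dual objective need not vanish. The argument requires:

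- Fatou's lemma, to obtain a maximizer;
- a first-order condition at a boundary point, including the integrability of $1/\lambda^Tf$;
- a separation or multiplier theorem, to represent the missing moments by a positive measure;
- complementary slackness, to place that measure on the zeros of $\lambda^Tf$.

None of these steps occurs in the proof below. The only function we differentiate is $t\mapsto\langle\mu,\log(1+th)\rangle$ at $t=0$, with $h$ bounded, and the singular part never has to be identified.

### 1.2 Main results

The only hypothesis is that of [2]:

**(A1)** Each $f_i$ is continuous, and $(c_1,\dots,c_n)$ is an interior point of

$$
\Delta:=\{(\langle\nu,f_1\rangle,\dots,\langle\nu,f_n\rangle):\nu\in\mathcal M_1\}\subset\mathbb R^n.
$$

Define the sets of multipliers

$$
R(f):=\{\lambda\in\mathbb R^{n+1}:\lambda^Tf\ge0\text{ on }X\},\qquad R(f,c):=\{\lambda\in R(f):\lambda^Tc=1\},
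$$

and the divergence sets

$$
Q_\beta(\mathbb P):=\bigcup_{\pi\in\mathbb P}\{\mu\in\mathcal M_1:D(\mu\,\|\,\pi)<\beta\},\qquad
Q^+_\beta(\mathbb P):=\bigcup_{\pi\in\mathbb P}\{\mu\in\mathcal M_1:D(\mu\,\|\,\pi)\le\beta\}.
$$

The result to be proved is Theorem 1.4 of [2].

**Theorem 1.1.** (Worst-Case Sanov Bound) *Suppose that (A1) holds.*

(i) *For every $\mu\in\mathcal M_1$,*

$$
L(\mu)=\sup_{\lambda\in R(f)}\{\langle\mu,\log\lambda^Tf\rangle+1-\lambda^Tc\}. \tag{2}
$$

(ii) *There are a minimizer $\pi^*\in\mathbb P$ in (1) and a maximizer $\lambda^*\in R(f)$ in (2) such that $d\mu/d\pi^*=\lambda^{*T}f$ and $\lambda^{*T}c=1$.*

(iii) *$L$ is bounded, convex and weak\*-continuous on $\mathcal M_1$.*

(iv) *Let $\beta>0$. Then $Q_\beta(\mathbb P)$ is convex and open in $\mathcal M_1$, the set $Q^+_\beta(\mathbb P)$ is convex and compact, and the second set is the closure of the first.*

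Beyond elementary analysis, the proof relies on two textbook facts: $\mathcal M_1$ is compact, and a finite signed Borel measure on $X$ is determined by its integrals against $C(X)$.

Several of the ideas are borrowed.

- The bounds in Lemma 2.2 come from [2]. So do the observations that the relation $\mu=(\lambda^Tf)\pi$ survives limits, and that continuity of $t\log t$ leads to continuity of $L$. All of these are proved again here.
- The functional $J$ in (4) is a form of the Donsker–Varadhan expression for the divergence [11]. We need only the easy inequality $J\le D$.
- Deducing the form of a density from an orthogonality relation is Csiszár's method [12] for minimizing $D$ in its *first* argument. Projections for other divergences, among measures that have a density relative to a fixed reference measure, are characterized in [13].
- The paths $(1+th)\pi$ are standard in semiparametric statistics [14, Chapter 25]. On a finite space, our variation reduces to the usual empirical likelihood calculation [15].

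What we believe to be new is the way these are combined. We vary the minimizer relative to itself, so that its singular part moves with it. We then get the sign of $\lambda^Tf$ by reducing to distributions $\mu$ of full support.

Section 2.1 states the factorization and illustrates it with two examples. Section 2.2 contains all of the proofs, and Section 3 concludes.

## 2 Factorization & Alignment

### 2.1 Aligned pairs

For $\lambda\in R(f,c)$ and $\pi\in\mathbb P$, define

$$
T(\lambda,\pi):=(\lambda^Tf)\,\pi .
$$

This is a positive measure of mass $\lambda^Tc=1$. We call the pair $(\lambda,\pi)$ *aligned with* $\mu$ if $T(\lambda,\pi)=\mu$. An aligned pair is easily seen to solve both (1) and (2), so the main task is to show that one exists.

**Theorem 2.1.** (Factorization) *Under (A1), $T$ is a continuous map from the compact set $R(f,c)\times\mathbb P$ onto $\mathcal M_1$.*

The following examples explain the design of the proof, but are not used in it. Take $X=[0,1]$, $n=1$, $f_1(x)=x$ and $c_1=\frac12$. The functions $\lambda^Tf$ with $\lambda\in R(f,c)$ are then $1+\theta(x-\frac12)$ with $|\theta|\le2$.

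**Case I: $\mu$ has a density.** For $\mu(dx)=3(1-x)^2\,dx$, an aligned pair is given by

$$
\lambda^Tf(x)=2(1-x),\qquad \pi=\tfrac32(1-x)\,dx+\tfrac14\delta_1 .
$$

The measure $\mu/\lambda^Tf$ has mass only $\frac34$, so an argument that starts from $\lambda$ must recover the atom separately. An argument that starts from $\pi$ has the atom already.

**Case II: $\mu$ is a point mass.** For $\mu=\pi=\delta_{1/2}$, the identity $\mu=(1+\theta(x-\frac12))\pi$ holds for every real $\theta$. Thus the identity alone does not make the density non-negative everywhere on $X$. This is why we treat distributions of full support first.

### 2.2 Proofs of the main results

Assumption (A1) provides two bounds.

**Lemma 2.2.** *Under (A1), $L$ is bounded above, and $R(f,c)$ is convex and compact.*

*Proof.* By (A1) there is $\delta>0$ with the following property: whenever $v\in\mathbb R^{n+1}$ has $v_0=0$ and $|v|\le\delta$, some $\nu_v\in\mathcal M_1$ satisfies $\langle\nu_v,f\rangle=c+v$.

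Fix $s>0$ with $s\max_x|c-f(x)|\le\delta$. Given $\mu\in\mathcal M_1$, take $v=s(c-\langle\mu,f\rangle)$. Then $\pi:=(\nu_v+s\mu)/(1+s)$ lies in $\mathbb P$, and $\mu\le(1+1/s)\pi$. Hence $L(\mu)\le\log(1+1/s)$.

The set $R(f,c)$ is an intersection of closed half-spaces, so it is closed and convex. Each of its elements satisfies $1+\lambda^Tv=\langle\nu_v,\lambda^Tf\rangle\ge0$. Taking $v=\pm\delta e_i$ gives $|\lambda_i|\le1/\delta$ for $i\ge1$, and the equation $\lambda^Tc=1$ then bounds $\lambda_0$. $\square$

The second lemma is Gibbs' inequality.

**Lemma 2.3.** *For $\mu,\pi\in\mathcal M_1$ and non-negative $u\in C(X)$,*

$$
G_\mu(u,\pi):=\langle\mu,\log u\rangle+1-\langle\pi,u\rangle\ \le\ D(\mu\,\|\,\pi), \tag{3}
$$

*with equality if and only if $\mu=u\pi$.*

*Proof.* The left side is less than $+\infty$, so we may assume that $\mu=w\pi$ for some $w\ge0$. At each point of $X$,

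$$
w\log u+w-u\le w\log w,
$$

with equality exactly when $u=w$. This is clear where $w=0$, and elsewhere it is the inequality $\log t\le t-1$ at $t=u/w$. Now integrate against $\pi$. $\square$

**Proof of Theorem 2.1**

The set $\mathbb P$ is closed in $\mathcal M_1$, so $R(f,c)\times\mathbb P$ is compact by Lemma 2.2. The map $T$ is continuous because $\langle T(\lambda,\pi),h\rangle=\lambda^T\langle\pi,hf\rangle$ for $h\in C(X)$. Its image is therefore closed.

The distributions of full support are dense in $\mathcal M_1$: if $(x_j)$ is a dense sequence in $X$, then $(1-t)\mu+t\sum_{j\ge1}2^{-j}\delta_{x_j}\to\mu$ as $t\downarrow0$. So it suffices to find an aligned pair when $\mu$ gives positive mass to every non-empty open set. Fix such a $\mu$.

*Choice of $\pi^*$.* For $\pi\in\mathbb P$ put

$$
J(\pi):=\sup\{G_\mu(u,\pi):u\in C(X),\ u>0\}. \tag{4}
$$

As a supremum of continuous functions, $J$ is lower semicontinuous. Hence it attains its minimum over $\mathbb P$ at some $\pi^*$. The choice $u=1$ and the bound (3) give $0\le J\le D(\mu\,\|\,\cdot)$, so this minimum is finite by Lemma 2.2.

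*Variation.* Let $h\in C(X)$ satisfy $\langle\pi^*,hf\rangle=0$. For small $|t|$ the function $g=1+th$ is strictly positive, and $g\pi^*\in\mathbb P$. From the definition of $G_\mu$,

$$
G_\mu(u,g\pi^*)=G_\mu(ug,\pi^*)-\langle\mu,\log g\rangle .
$$

As $u$ ranges over the strictly positive continuous functions, so does $ug$. Taking suprema gives

$$
J(g\pi^*)-J(\pi^*)=-\langle\mu,\log(1+th)\rangle=-t\langle\mu,h\rangle+O(t^2).
$$

The left side is non-negative for both signs of $t$, so $\langle\mu,h\rangle=0$. We have shown that

$$
\langle\pi^*,hf\rangle=0\quad\Longrightarrow\quad\langle\mu,h\rangle=0,\qquad h\in C(X). \tag{5}
$$

*Choice of $\lambda^*$.* By (5), the rule $\langle\pi^*,hf\rangle\mapsto\langle\mu,h\rangle$ is a well-defined linear functional on a subspace of $\mathbb R^{n+1}$. Hence there is $\lambda^*\in\mathbb R^{n+1}$ such that

$$
\langle\mu,h\rangle=\lambda^{*T}\langle\pi^*,hf\rangle\qquad\text{for all }h\in C(X).
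$$

This says that $\mu=(\lambda^{*T}f)\pi^*$, and the choice $h=1$ gives $\lambda^{*T}c=1$. Finally, the open set $U=\{\lambda^{*T}f<0\}$ satisfies $\mu(U)=\int_U\lambda^{*T}f\,d\pi^*\le0$, so it is empty. Thus $\lambda^*\in R(f,c)$ and $T(\lambda^*,\pi^*)=\mu$. $\square$

**Proof of Theorem 1.1**

*Proof of (i) and (ii).* Lemma 2.3 with $u=\lambda^Tf$ gives

$$
\langle\mu,\log\lambda^Tf\rangle+1-\lambda^Tc\ \le\ D(\mu\,\|\,\pi),\qquad\lambda\in R(f),\ \pi\in\mathbb P,
$$

with equality for every pair aligned with $\mu$. Any such pair therefore maximizes the left side and minimizes the right side, and the two optimal values agree. Theorem 2.1 provides such a pair.

*Proof of (iii).* We have $L\ge0$ by (3) with $u=1$, and $L$ is bounded above by Lemma 2.2. It is convex because (2) is a supremum of functions that are affine in $\mu$, with values in $[-\infty,\infty)$.

Since every aligned pair is optimal,

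$$
L(T(\lambda,\pi))=\langle\pi,(\lambda^Tf)\log(\lambda^Tf)\rangle=:\Phi(\lambda,\pi),\qquad(\lambda,\pi)\in R(f,c)\times\mathbb P .
$$

The function $t\log t$ is uniformly continuous on bounded subsets of $[0,\infty)$. So the integrand depends continuously on $\lambda$ in the supremum norm, and $\Phi$ is continuous. If $F\subset\mathbb R$ is closed, then $L^{-1}(F)=T(\Phi^{-1}(F))$ because $T$ is onto. This is a continuous image of a compact set, and is therefore closed. Hence $L$ is continuous.

*Proof of (iv).* The definition of $L$ gives $Q_\beta(\mathbb P)=\{L<\beta\}$, and attainment in (ii) gives $Q^+_\beta(\mathbb P)=\{L\le\beta\}$. By (iii) both sets are convex, the first is open, and the second is closed and hence compact.

Now let $L(\mu)\le\beta$, and take any $\pi\in\mathbb P$. Since $L(\pi)=0$, convexity gives

$$
L((1-t)\mu+t\pi)\le(1-t)\beta<\beta,\qquad0<t<1 .
$$

Letting $t\downarrow0$ shows that $\mu$ lies in the closure of $Q_\beta(\mathbb P)$. $\square$

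## 3 Conclusions & Future Directions

The worst-case Sanov bound follows from the fact that $(\lambda,\pi)\mapsto(\lambda^Tf)\pi$ maps a compact set continuously onto $\mathcal M_1$. Surjectivity gives duality and attainment, and compactness then gives the continuity of $L$.

The argument leaves some matters untouched.

(a) Compactness of $X$ is used to find $\pi^*$ and to show that the image of $T$ is closed. On a non-compact space moments can be lost in a weak limit, so both steps would need further hypotheses.

(b) Passing from (5) to a multiplier uses the finiteness of the number of constraints. With infinitely many constraints, this step is no longer a matter of linear algebra.

(c) An extension to Markov processes is proposed in [2]. It would be interesting to know whether multiplicative variations of the law of two consecutive states lead to a similar factorization.
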